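# Undirected Network Recovery from Few Initial-Visit Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a random walk explores an unknown network, and we see only the order in which it discovers the $n$ states. This is the initial-visit emitting random walk (INVITE), a model of human memory search. We determine, up to a logarithmic factor, how many such lists are needed to learn an undirected network. Let $K$ be the largest effective resistance times the largest degree, and assume that the states split into three sets that each start a list with probability at least $\eta$. Then $O(K^2\log n/(\eta\epsilon^2))$ complete lists give, in polynomial time, all effective resistances within relative error $\epsilon$, up to a common scale. For $K$ between a constant and $n$, this is minimax optimal up to the logarithm. When the degrees, $K$ and $1/\eta$ are bounded, $O(\log n)$ lists recover an unweighted graph exactly, even if almost no state ever starts a list. We also treat lists truncated to any common length, for expanders with degrees comparable to $\Delta$ and a uniform start. There $O(n\Delta\log n)$ words in total suffice for exact recovery, which is optimal in the worst case. If directed graphs are allowed, $\Omega(n)$ lists can be necessary even when the true graph is a bounded-degree undirected expander.

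## 1 Learning a Semantic Network from Few Lists

Cognitive scientists would like to map the associations in one person's memory. A common source of evidence is the verbal fluency task, in which a participant names members of a category without repeating any. Abbott et al. [1] modeled the responses as a random walk on a semantic network in which only first visits are spoken. Jun et al. [11] named this process INVITE, computed its likelihood in polynomial time, and proved that the maximum likelihood estimate (MLE) is consistent when every word can begin a list. They left the rate of convergence open.

The amount of data required is the main obstacle to using the model. A vocabulary has hundreds of words, while one participant supplies only a few lists. Methods such as U-INVITE [16, 15] nevertheless fit an undirected network to each individual, and to our knowledge no published result shows that so few lists can be enough. The estimator with an elementary guarantee, First-Edge (FE) [2], reads only the first two words of a list. It needs at least one list per edge, and it cannot find an edge between two words that never come first.

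To do better one must use the later words, and these are hard to interpret. If "otter" is followed by "camel", the two may be associated, or the walk may have passed silently through many earlier words. Moreover, some words are almost never produced before certain others, so the walk is never observed directly in some parts of the network.

We make three contributions for undirected networks. First, we show that the relative orders of *triples* of words in complete lists determine the network, provided that at least three words can begin a list. The number of lists is governed by effective resistance and otherwise grows only logarithmically with the vocabulary. Second, we prove a lower bound that matches up to this logarithm. Both results are in Section 2. Third, in Section 3 we study exact recovery, and find the optimal total number of words for truncated lists on expanders with comparable degrees and a uniform start. Section 4 reviews related work.

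## 2 INVITE on an Undirected Network

A *network* is a connected graph on $S=\{1,\dots,n\}$, $n\ge3$, with symmetric weights $c_{xy}\ge0$ and no self-loops. Let $d_x=\sum_y c_{xy}$ and $P_{xy}=c_{xy}/d_x$. A walk starts from a distribution $\boldsymbol\pi$ and moves according to $\mathbf P$. Its *complete list* contains all states in order of first visit. We write $x\prec y$ if $x$ is visited before $y$. We observe $m$ independent lists, and we know neither the network nor $\boldsymbol\pi$.

Let $R(x,y)$ be the effective resistance between $x$ and $y$ when the weights are conductances. Define

$$K=d_{\max}\max_{x,y}R(x,y)\qquad\text{and}\qquad K_0=d_{\max}\max_{c_{xy}>0}R(x,y).$$

We call $K$ the *resistance diameter*. A walk from $x$ visits $x$ on average $d_xR(x,y)$ times before it reaches $y$, so $K$ is small when the walk does not linger. For an unweighted graph of maximum degree $\Delta$ we have $K_0\le\Delta$. Rescaling the weights changes none of $\mathbf P$, $K$ and $K_0$. Unless stated otherwise we take $d_{\max}=1$, so that $1\le R(x,y)\le K$ for $x\neq y$.

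**Assumption A1.** *The states can be partitioned into three sets, each of probability at least $\eta>0$ under $\boldsymbol\pi$.*

A1 holds for some $\eta$ as soon as three states can begin a list, and the uniform distribution satisfies it with $\eta=1/5$. Two initial states are not enough in general. For example, a weighted path started at its two ends produces the same two lists whatever the weights are.

We use $C$ and $c$ for positive absolute constants. Full proofs appear in the supplementary material.

### 2.1 Estimating the Effective Resistances

For distinct $x,w,v$, let $q(x,w,v)$ be the probability that a walk from $x$ reaches $w$ before $v$. By the strong Markov property, every list in which $x$ precedes both $w$ and $v$ gives a sample of this event, wherever $x$ occurs in the list. The classical reciprocity of electrical networks [12, 14] gives

$$\frac{R(v,w)}{R(v,x)}=\frac{q(w,x,v)}{q(x,w,v)}.\tag{1}$$

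Hence we can compare two resistances if both orders $x\prec w\prec v$ and $w\prec x\prec v$ occur often. For many triples they do not. For instance, a leaf precedes its neighbor only when it starts the list.

Call the pairs $\{v,x\}$ and $\{v,w\}$ *linked* if both orders have probability at least $\eta/(2000K^2)$. Theorem 1, the key structural result, shows that every network has enough links.

**Theorem 1.** *Assume A1. In every network, any two pairs of distinct states are joined by a chain of at most 10 links.*

The proof draws one *landmark* from each set in A1. An energy inequality shows that a typical landmark comes first in a given triple with probability $\Omega(\eta/K)$. Given a pair $\{x,v\}$, two of the three landmarks are nearer to the same member, say $x$. A last-exit decomposition shows that a walk from one of these two reaches $x$ before $v$ and before the other landmark with probability $\Omega(1/K)$. This yields a link that replaces $x$ by a landmark. A few such moves lead from any pair to a pair of landmarks.

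**The Estimator** Let $M(x,w,v)$ be the number of lists with $x\prec w\prec v$, and put

$$\widehat q(x,w,v)=\frac{M(x,w,v)}{M(x,w,v)+M(x,v,w)},\qquad M_0=\Big(\frac{160}{\epsilon}\Big)^2\log\frac{4n^3}{\delta}.$$

Join $\{v,x\}$ to $\{v,w\}$ when $M(x,w,v)$ and $M(w,x,v)$ are both at least $M_0$. Set $\widehat R=1$ on an arbitrary pair, and extend $\widehat R$ along a breadth-first search tree by using (1) with $\widehat q$ in place of $q$. Set $\widehat R(x,x)=0$. This takes $O(mn^3)$ operations and uses neither $K$ nor $\eta$.

**Theorem 2.** *Assume A1, and let $\epsilon,\delta\in(0,1)$. Suppose that the number of complete lists satisfies*

$$m\ \ge\ C\,\frac{K^2}{\eta\,\epsilon^2}\log\frac n\delta .$$

*Then with probability at least $1-\delta$ there is $s>0$ such that*

$$e^{-\epsilon}sR(x,y)\le\widehat R(x,y)\le e^{\epsilon}sR(x,y)\quad\text{for all }x,y.\tag{2}$$

### 2.2 Estimating the Transition Matrix

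We now pass from $\widehat R$ to $\mathbf P$ without losing any factor that depends on $n$. The true row $\mathbf P_{u\cdot}$ makes $\sum_xP_{ux}R(x,v)-R(u,v)$ constant over $v\ne u$. Given a radius $r$, we therefore look for a number $\kappa$ and a probability vector $\mathbf p$ on $\{x\ne u:\widehat R(u,x)\le r\}$ such that

$$\Big|\sum_xp_x\widehat R(x,v)-\widehat R(u,v)-\kappa\Big|\le5\epsilon\big(r+\widehat R(u,v)\big)\quad\text{for all }v\ne u.\tag{3}$$

This is a linear program. Take the smallest $r\in\{\widehat R(u,x):x\neq u\}$ for which it is feasible, and let $\widehat{\mathbf P}_{u\cdot}$ be any solution.

**Theorem 3.** *If (2) holds with $\epsilon\le1/10$, then $\max_{u,y}|\widehat P_{uy}-P_{uy}|\le40K_0\epsilon$.*

### 2.3 Optimality

Theorem 4 shows that no estimator, including the MLE, can do much better in the worst case.

**Theorem 4.** *Let $\epsilon\le1/20$, $\eta\le1/5$ and $C\le K\le n$. Consider the networks on $n$ states with resistance diameter at most $K$ and $K_0\le5$, and the initial distributions satisfying A1. Suppose that on each of these, with probability at least $3/4$, an estimator achieves (2) from $m$ complete lists. Then*

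$$m\ \ge\ \frac{c}{\epsilon^2}\Big(\frac{K^2\log K}{\eta}+\log n\Big).$$

*The same bound holds for estimating every entry of $\mathbf P$ within $\epsilon$.*

On this class, Theorems 2 and 3 are therefore optimal up to a factor of at most $O(\log n)$. They are optimal up to a constant when $K/\eta$ is bounded, and also when $K$ is at least a fixed power of $n$.

## 3 Exact Recovery

In this section the network is an unweighted graph with known maximum degree $\Delta$, and the goal is to find its edge set.

### 3.1 Complete Lists

Every edge has $P_{uy}\ge1/\Delta$. Taking $\epsilon=1/(100\Delta^2)$ in Theorems 2 and 3 and keeping the entries above $1/(2\Delta)$ gives Corollary 1.

**Corollary 1.** *Assume A1. Every connected undirected graph can be recovered exactly, in polynomial time and with probability at least $1-\delta$, from $C\Delta^4K^2\eta^{-1}\log(n/\delta)$ complete lists.*

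Table 1 gives examples, using the resistance bounds of [6]. FE needs at least $n-1$ lists on each of them. The two-dimensional grid is one of the toy graphs of [11]. Their other two, the ring and the star, have $K=\Theta(n)$, and there Corollary 1 does not improve on FE with a uniform start.

| Graph | $K$ | Lists that suffice |
|---|---|---|
| Bounded-degree expander | $O(1)$ | $O(\log n)$ |
| Three-dimensional grid | $O(1)$ | $O(\log n)$ |
| Two-dimensional grid | $O(\log n)$ | $O(\log^3n)$ |

Table 1: Exact recovery for fixed $\eta$ and $\delta$. The estimator is not told the type of graph.

Theorem 5 shows that the factor $K^2$ persists under a uniform start, and that knowing the graph to be undirected is essential.

**Theorem 5.** *Let $\boldsymbol\pi$ be uniform, and require success with probability at least $3/4$.*

*(a) For $C\le K\le n$, there are two undirected graphs on $n$ vertices, of maximum degree 4 and resistance diameter at most $K$, that cannot be distinguished from fewer than $c\min\{K^2,n\}/\log n$ complete lists.*

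*(b) For odd $n\ge5$, there are an undirected graph of maximum degree 4 with $K\le C$, and a directed graph that differs from it only in the arcs leaving one vertex, that cannot be distinguished from fewer than $n/2$ complete lists.*

With a uniform start FE succeeds from $O(n\Delta\log n)$ lists. So for a fixed degree bound $\Delta\ge4$ and a uniform start, the worst-case number of lists is $\min\{K^2,n\}$, up to a factor $\log n$ in either direction.

### 3.2 Truncated Lists

Participants stop long before they exhaust their vocabulary. We can handle this on expanders, where we also obtain the optimal dependence on the degree. Call a graph a *$(\Delta,\gamma)$-expander* if its maximum degree is $\Delta$, its minimum degree is at least $\Delta/2$, and all eigenvalues of $\mathbf P$ but one have modulus at most $1-\gamma$.

**Theorem 6.** *Let $\boldsymbol\pi$ be uniform, and suppose that each list is cut after $\ell$ words, where $2\le\ell\le n$.*

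*(a) For every $\gamma>0$ there are a constant $C_\gamma$ and a polynomial-time algorithm that recovers any $(\Delta,\gamma)$-expander exactly, with probability at least $1-\delta$, whenever $m\ell\ge C_\gamma\,n\Delta\log(n/\delta)$.*

*(b) Suppose that a $d$-regular $(d,\gamma)$-expander on $n/2\ge4$ vertices exists, and let $\Delta=2d+1$. Then recovering every $(\Delta,2\gamma/3)$-expander on $n$ vertices with probability at least $3/4$ requires $m\ell\ge c\,n\Delta\log n$.*

Thus only the total number of words matters. If every word revealed an independent random edge, we would still need order $n\Delta\log n$ words to see all edges. In this sense censoring costs only a constant factor on expanders.

## 4 Related Work

Jun et al. [11] allow directed chains and assume that every state can begin a list. Their identifiability proof uses the first two words, and their consistency theorem is asymptotic. We restrict attention to undirected networks, need only three initial states, and obtain finite-sample bounds. Zemla et al. [16, 15] search for an undirected graph of high INVITE likelihood and evaluate it empirically. We do not analyze their algorithm, but Corollary 1 and Theorem 5(b) show that the restriction to undirected graphs can reduce the number of lists exponentially.

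Our question is the analogue of the trace complexity of cascades, studied by Abrahao et al. [2] and by Netrapalli and Sanghavi [13]. In [2], $\mathrm{poly}(\Delta)\log n$ complete cascades with time stamps recover any graph of degree at most $\Delta$. A cascade always infects a neighbor of an infected node after a delay of known law, whereas INVITE hides an unknown number of steps between words. Theorem 5(a) shows that bounded degree alone does not give such a result for INVITE.

The first-visit order also underlies the Markov chain choice model [4]. Gupta and Hsu [8] identify that model from exact choice probabilities on sets of two and three products, by solving the harmonic equations of hitting probabilities. Our use of triples and of harmonic equations is close to theirs. Their method divides by the probability that an item comes first in a set, which in our setting can be $1/n$ or zero, and they leave sample complexity open. Theorem 1 is what lets us avoid these rare events. Akcay et al. [3] give EM algorithms for the same model from partial rankings.

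Exact effective resistances are known to determine a network. Hoskins et al. [10] study recovery from noisy or incomplete resistances that are supplied as input. Our linear programs borrow from CLIME [5] the idea of inverting a matrix under entrywise constraints.

## 5 Discussion

Several questions remain. First, a logarithmic gap separates Theorems 2 and 4 for intermediate $K$, and we do not know whether the factor $K_0$ in Theorem 3 is needed. Second, hubs make $K$ large, so the bounds may be pessimistic for scale-free semantic networks. Third, our result for truncated lists needs expansion, comparable degrees and a uniform start, and it would be useful to have it under A1 alone. Finally, our constants are large and we report no experiments. It is natural to ask whether the MLE over undirected networks attains the same rates with better constants.

---

# Supplementary Material

## A Results Required for Theorem 1

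Let $(X_t)_{t\ge0}$ be the walk, $\tau_D$ the hitting time of $D$, and $\mathbf L=\mathrm{diag}(d)-(c_{xy})$ the Laplacian. A subscript on $\mathbb P$ or $\mathbb E$ gives the start. We use the following standard facts [12, Chapter 2], [14].

**(F1)** $R(x,y)=L^+_{xx}+L^+_{yy}-2L^+_{xy}$, where $\mathbf L^+$ is the pseudoinverse. $R$ is a metric and does not increase when weights increase. A walk from $x$ reaches $y\neq x$ before returning to $x$ with probability $1/(d_xR(x,y))$.

**(F2)** For nonempty $D\subsetneq S$, let $\mathbf L_D$ be $\mathbf L$ without the rows and columns in $D$. It is positive definite, and we let $g_D=\mathbf L_D^{-1}$. A walk from $x$ visits $y$ on average $d_yg_D(x,y)$ times before $\tau_D$. Furthermore,

$$\mathbb P_x(\tau_y<\tau_D)=\frac{g_D(x,y)}{g_D(y,y)},\qquad 0\le g_D(x,y)\le g_D(y,y)\le K.$$

**(F3)** For $D=\{v\}$, $\ g_v(x,w)=\tfrac12\big(R(v,x)+R(v,w)-R(x,w)\big)$.

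In particular $q(x,w,v)=g_v(x,w)/R(v,w)$, and the symmetry of $g_v$ gives (1).

**Lemma 1.** *Let $D$ and $W$ be disjoint, $x\in D$ and $w\in W$. Then some $z\in W$ satisfies*

$$\mathbb P_z\big(x\text{ is first in }(D\cup W)\setminus\{z\}\big)\ge\frac{\mathbb P_w(x\text{ is first in }D)}{|W|K}.$$

*Proof.* Decomposing at the last visit to $W$ before $\tau_D$ gives

$$\mathbb P_w(X_{\tau_D}=x)=\sum_{z\in W}d_zg_D(w,z)\,\mathbb P_z(X_{\tau_D}=x,\text{ no return to }W\text{ before }\tau_D).$$

Each coefficient $d_zg_D(w,z)$ is at most $K$. $\square$

**Lemma 2.** *Let $|D|=2$, $\alpha>0$ and $W=\{w\notin D:\mathbb P_{\boldsymbol\pi}(\tau_w<\tau_D)<\alpha\}$. Then $\pi(W)\le2K\alpha$.*

*Proof.* Let $\boldsymbol\mu$ equal $\boldsymbol\pi$ on $W$ and zero elsewhere. By (F2) and the Cauchy–Schwarz inequality,

$$\alpha\,\pi(W)\ge\sum_{w\in W}\pi_w\,\mathbb P_{\boldsymbol\pi}(\tau_w<\tau_D)\ge\frac{\boldsymbol\mu^\top g_D\,\boldsymbol\mu}{K}\ge\frac{\pi(W)^2}{K\,\mathbf 1^\top\mathbf L_D\mathbf 1}.$$

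Here $\mathbf 1^\top\mathbf L_D\mathbf 1$ is the total weight between $D$ and its complement, which is at most 2. $\square$

From now on let $\alpha=\eta/(1000K)$. We say that $x$ *leads* a triple $T\ni x$ if $\mathbb P_{\boldsymbol\pi}(x\text{ is first in }T)\ge\alpha$.

**Lemma 3.** *Assume A1, and let $|U|\le4$. There are distinct states $w_1,w_2,w_3$, called landmarks, such that the following hold for every $j$ and every triple $T\subseteq Z=U\cup\{w_1,w_2,w_3\}$.*

*(L1) If $w_j\in T$, then $w_j$ leads $T$.*

*(L2) If $w_j\notin T$, $x\in T$ and $\mathbb P_{w_j}(x\text{ is first in }T)\ge1/(4K)$, then $x$ leads $T$.*

*Proof.* Draw $w_j$ from $\boldsymbol\pi$ conditioned on the $j$-th set in A1, independently for $j=1,2,3$. The landmarks are distinct, and the law of each is at most $\boldsymbol\pi/\eta$. Fix $j$ and condition on the other two landmarks. Together with $U$ they form a set $Z_j$ of at most six states.

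If (L1) fails for $j$, then $w_j$ lies in the set $W$ of Lemma 2 for one of at most 15 pairs $D\subseteq Z_j$. This has probability at most $30K\alpha/\eta$.

For (L2), there are at most 60 choices of $x\in T\subseteq Z_j$. If $x$ does not lead $T$, then $\mathbb P_{w_j}(x\text{ is first in }T)$ has mean at most $\alpha/\eta$ over $w_j$. By Markov's inequality it reaches $1/(4K)$ with probability at most $4K\alpha/\eta$.

The total failure probability is at most $3(30+240)K\alpha/\eta<1$. $\square$

## B The Proof of Theorem 1

In a triple $\{x,w,v\}$, call $g_v(x,w)$ the *arm* of $v$, and call $v$ *long* if its arm is at least $1/2$. By (F3), the arms of $v$ and $x$ have sum $R(v,x)\ge1$ and difference $R(w,v)-R(w,x)$. Hence every triple has at least two long members, and

$$R(w,x)\le R(w,v)\ \Longrightarrow\ v\text{ is long and }q(w,x,v)\ge1/2.\tag{4}$$

We use two rules.

*(R1) If $x$ and $w$ lead $\{x,w,v\}$ and $v$ is long, then $\{v,x\}$ and $\{v,w\}$ are linked.* Indeed,

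$$\mathbb P_{\boldsymbol\pi}(x\prec w\prec v)\ge\alpha\,\frac{g_v(x,w)}{R(v,w)}\ge\frac{\alpha}{2K}=\frac{\eta}{2000K^2},$$

and likewise with $x$ and $w$ exchanged.

*(R2) If all three members lead a triple, then any two of its pairs are within two links.* Apply (R1) at each of two long members.

Fix two pairs of states, let $U$ be their union, and take the landmarks of Lemma 3. By (L1) and (R2), the three pairs of landmarks are within two links of each other. It suffices to show that every pair in $Z$ is within four links of a pair of landmarks.

**Step 1**: let $x,v\in Z$ be distinct, and suppose that two landmarks $w,w'\notin\{x,v\}$ are each at least as close to $x$ as to $v$ in the metric $R$. We claim that $\{v,x\}$ is linked to $\{v,w\}$ or to $\{v,w'\}$.

Apply (4) and Lemma 1 with $D=\{x,v\}$ and $W=\{w,w'\}$. After exchanging $w$ and $w'$ if necessary,

$$\mathbb P_{w'}(x\text{ is first in }\{x,v,w\})\ge1/(4K).$$

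So $x$ leads this triple by (L2), $w$ leads it by (L1), and $v$ is long by (4). Rule (R1) gives the link.

**Step 2**: let $v\in Z$ not be a landmark. We claim that each $\{v,w_j\}$ is within three links of a pair of landmarks.

Apply Lemma 1 with $D=\{v\}$ and $W=\{w_1,w_2,w_3\}$. After renumbering,

$$\mathbb P_{w_3}(v\text{ is first in }\{v,w_1,w_2\})\ge1/(3K).$$

By (L1) and (L2), all three members lead $\{v,w_1,w_2\}$. So $\{v,w_1\}$ and $\{v,w_2\}$ are within two links of $\{w_1,w_2\}$. For $\{v,w_3\}$ there are two cases.

**Case 1**: $R(w_i,w_3)\le R(w_i,v)$ for some $i\in\{1,2\}$. Then $v$ is long in $\{v,w_3,w_i\}$ by (4). By (L1) and (R1), $\{v,w_3\}$ is linked to $\{v,w_i\}$.

**Case 2**: both $w_1$ and $w_2$ are closer to $v$ than to $w_3$. Then Step 1, with $(v,w_3)$ in place of $(x,v)$, links $\{w_3,v\}$ to $\{w_3,w_1\}$ or $\{w_3,w_2\}$.

**Step 3**: let neither $x$ nor $v$ be a landmark. After exchanging $x$ and $v$ if necessary, two landmarks are at least as close to $x$ as to $v$. Step 1 links $\{x,v\}$ to a pair covered by Step 2, for a total of at most four links. $\square$

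## C The Proof of Theorem 2

Let $\Lambda=\log(4n^3/\delta)$. Consider the events "$x\prec w\prec v$" and "$x$ is first in $\{x,w,v\}$", of which there are at most $2n^3$. For any one of them, let $M$ be the number of lists in which it occurs and let $\mu=\mathbb EM$. By Bernstein's inequality, with probability at least $1-\delta$ all of them satisfy

$$|M-\mu|\le\sqrt{2\mu\Lambda}+\Lambda.\tag{5}$$

Assume (5). If $\mu\ge2M_0$, then $M\ge M_0$. Hence, for $m\ge4000K^2M_0/\eta$, the estimator joins every two linked pairs. By Theorem 1 its search tree contains all pairs and has depth at most 10.

If $M\ge M_0$, then (5) forces $\mu\ge M/2$. Therefore

$$|M/\mu-1|\le2\sqrt{\Lambda/M_0}+2\Lambda/M_0\le3\epsilon/160,$$

and so $|\log(M/\mu)|\le\epsilon/40$. Each step in the tree multiplies $\widehat R$ by a ratio formed from four counts, all at least $M_0$. Replacing the counts by their means gives the exact ratio (1). So each step adds at most $\epsilon/10$ to the logarithmic error, and (2) holds with $1/s$ equal to the resistance of the root pair. $\square$

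## D The Proof of Theorem 3

The procedure is invariant under rescaling $\widehat R$, so let $s=1$. Fix $u$. For distinct $v,w\ne u$, the function $g_v(\cdot,w)$, extended by zero at $v$, is harmonic at $u$. By (F3), so is $R(\cdot,v)-R(\cdot,w)$. Hence there is $\kappa^*$ with

$$\sum_xP_{ux}R(x,v)-R(u,v)=\kappa^*\quad\text{for all }v\ne u.$$

Let $\mathbf p$ be supported on $\{x:\widehat R(u,x)\le r\}$. Replacing $\widehat R$ by $R$ changes the left side of (3) by at most

$$2\epsilon\Big(\sum_xp_xR(x,v)+R(u,v)\Big)\le2\epsilon e^\epsilon\big(r+2\widehat R(u,v)\big)\le5\epsilon\big(r+\widehat R(u,v)\big),\tag{6}$$

where we used the triangle inequality. Thus $(\mathbf P_{u\cdot},\kappa^*)$ is feasible at radius $\max_{c_{ux}>0}\widehat R(u,x)$. The chosen radius therefore satisfies $r\le e^\epsilon K_0$.

Let $(\mathbf p,\kappa)$ be the chosen solution. Put $\mathbf z=\mathbf p-\mathbf P_{u\cdot}$ and

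$$F(v)=\sum_xz_xR(x,v)+\kappa^*-\kappa,\qquad v\in S.$$

The vector $\mathbf z$ is supported on $Y=\{y:R(u,y)\le e^{2\epsilon}K_0\}$. Suppose that $v\ne u$ lies in $Y$ or has a neighbor in $Y$. Then $r+\widehat R(u,v)\le e^\epsilon(2+e^{2\epsilon})K_0\le4K_0$, so (3) and (6) give $|F(v)|\le40K_0\epsilon$.

Since $\mathbf z$ sums to zero, (F1) shows that $F$ equals $-2\mathbf L^+\mathbf z$ plus a constant. Hence

$$\sum_vc_{yv}\big(F(y)-F(v)\big)=-2z_y\quad\text{for all }y.\tag{7}$$

Because $z_u=0$, (7) makes $F(u)$ an average of $F$ over the neighbors of $u$. So $|F(u)|\le40K_0\epsilon$ as well. Applying (7) at $y\in Y$ and using $d_y\le1$ gives $|z_y|\le40K_0\epsilon$. $\square$

## E Results Required for the Lower Bounds

From here on we do not normalize the weights. We use three standard facts [7].

* *Fano's inequality.* Let $Q_0,Q_1,\dots,Q_M$ be laws with $M\ge4$ and $\frac1M\sum_{j\ge1}\mathrm{KL}(Q_j\|Q_0)\le\kappa$. Identifying $j\ge1$ with probability $3/4$ requires at least $(\log M)/(4\kappa)$ samples.
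* Distinguishing two laws at total variation distance $t$ with probability $3/4$ requires at least $1/(2t)$ samples.
* Bernoulli laws satisfy $\mathrm{KL}(p\|p')\le(p-p')^2/(p'(1-p'))$.

Call $x$ and $y$ *twins* if $c_{xz}=c_{yz}$ for all $z\notin\{x,y\}$. The weight $c_{xy}$ does not affect the walk before it visits a twin. It also does not affect the rest of the list once both twins have been visited, because the walk always leaves $\{x,y\}$ with the same distribution.

**Lemma 4.** *Let $x,y$ be twins, each with total weight $d$ to the other states. Let $Q_0$ and $Q_1$ be the laws of the first $\ell$ words when $c_{xy}=1$ and when $c_{xy}=1-\theta$, with $0<\theta\le1$ and everything else equal. Then*

$$\mathrm{KL}(Q_1\|Q_0)\le\frac{2\theta^2}{d}\,Q_0(x\text{ or }y\text{ is listed}).$$

*Proof.* Stop the walk when both twins have been visited or $\ell$ words have been produced. Given the stopped path, the rest of the list has the same law in both models. So it suffices to bound the divergence between the stopped paths.

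Only steps taken from a twin contribute. Such a step goes to the other twin with probability $(1-\theta)/(d+1-\theta)$ or $1/(d+1)$, and otherwise has the same conditional law in both models. These probabilities differ by at most $\theta/(d+1)$, so each step contributes at most $\theta^2/d$.

There are no such steps unless a twin is listed, and that event has the same probability in both models. After each such step, the next visit to $\{x,y\}$ is to the other twin with probability at least $1/2$. So their conditional expected number is at most 2. $\square$

## F The Proof of Theorem 4

We prove the two terms separately.

**The term $K^2\log K/(\eta\epsilon^2)$.** Let $k=\lfloor K/3\rfloor$ and $\theta=5\epsilon$. The base network consists of a path $1,\dots,k$ with unit weights and a clique on $\{k,\dots,n\}$ with weights $1/(n-k)$. The walk starts at $1,2,3$ with probabilities $1-2\eta,\eta,\eta$.

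For each even $j\in[k/2,k-2]$, network $j$ gives the edges $\{j,j+1\}$ and $\{j+1,j+2\}$ resistances $1+\theta$ and $1-\theta$. All degrees are at most $7/3$, all effective resistances are at most $k+1$, and those across edges are at most 2. So these networks belong to the class.

For even $i$ in the same range, $R(i,i+1)/R(1,2)$ equals $1+\theta>e^{4\epsilon}$ if $i=j$ and equals 1 otherwise. Similarly, $P_{i+1,i+2}$ equals $(1+\theta)/2$ if $i=j$ and $1/2$ otherwise. Hence either kind of estimate identifies $j$.

We compare the law of the next word, given the words so far, under network $j$ and under the base network. The two laws agree before $j$ is visited. By the series law, they also agree when $j+1$ has been visited and is not the latest word. In the remaining situations the visited set is an interval $[l,j]$ or $[l,j+1]$. If $l=1$, the next word is deterministic. Otherwise $l\in\{2,3\}$, there are two possible next words, and one of the following holds under network $j$.

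* The latest word is $j$. The next is $l-1$ with probability $(1+\theta)/(D+\theta)$, where $D=j+2-l$.
* The latest word is $2$ and the visited set is $[2,j]$. The next is $j+1$ with probability $1/(D+\theta)$, where $D=j$.
* The latest word is $j+1$. The next is $l-1$ with probability $(1-\theta)/D$, where $D=j+3-l$.

In each case $D\ge j-1$, the base probability is $1/D$, and the difference is at most $\theta/D$. So each case contributes a divergence of at most $2\theta^2/(j-1)$.

Each case occurs at most once, and only if the walk reaches $j$ before 1. By the gambler's ruin formula, this has probability $3\eta/(j-1)$. The chain rule bounds the divergence per list by $18\eta\theta^2/(j-1)^2$. Fano's inequality over the $\Theta(k)$ values of $j$ gives the first term.

**The term $\log n/\epsilon^2$.** Let $\boldsymbol\pi$ be uniform and $\theta=10\epsilon$. Choose $\lfloor n/2\rfloor$ disjoint pairs and give them weight 1. Give all other pairs weight $1/(n-2)$. Network $j$ lowers the weight of the $j$-th chosen pair to $1-\theta$. Degrees are at most 2. Resistances are at most 2 by comparison with the complete graph of weight $1/(n-2)$. So the resistance diameter is at most 4.

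Each chosen pair consists of twins with $d=1$, and has resistance $1/(c_{xy}+1/2)$. Lowering its weight multiplies this resistance by $1/(1-2\theta/3)>e^{4\epsilon}$ and reduces $P_{xy}$ by at least $\theta/4>2\epsilon$. The other chosen pairs are unaffected, so either kind of estimate identifies $j$. By Lemma 4 the divergence per list is at most $2\theta^2$, and Fano's inequality gives the second term. $\square$

## G The Proof of Theorem 5

Cubic graphs with spectral gap bounded below exist on every even number of vertices from 4 on [9], and their effective resistances are bounded [6]. Let $H$ be such a graph, and fix a vertex $o$ of $H$.

*(a)* Choose an integer $k\in[K/20,K/10]$ with $n-k$ even, and let $H$ have $n-k-2$ vertices. Attach to $o$ a path of $k$ edges that ends at $u$, and attach two leaves $x,y$ to $u$. The second graph also has the edge $\{x,y\}$. Both graphs have resistance diameter at most $4(k+C)\le K$.

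Since $x$ and $y$ are twins, the two lists can be coupled to agree up to the first twin. If the second twin comes next in both, they can be coupled to agree throughout.

Suppose that, when the first twin is reached, the path vertices at distance less than $s$ from $u$ have all been visited, where $1\le s\le k$. A departure from $u$ goes to the second twin with probability $1/3$. It reaches distance $s$ along the path before returning with probability $1/(3s)$. So in either graph the second twin comes next with probability at least $1-1/s$, and the coupling can be made to fail with probability at most $1/s$. We now sum over the start.

* Starts at $x$ or $y$ contribute at most $2/n$.
* A start on the path at distance $i<k$ from $u$ allows $s=i+1$. These starts contribute at most $(1+\log k)/n$.
* A start in $H$ allows $s=k$. Moreover, the coupling cannot fail if $H$ is covered before $u$ is reached.

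By (F1), an excursion from $o$ visits any given vertex of $H$ with probability at least $c$. So the expected number of excursions begun before $H$ is covered is at most $C\log n$. Each reaches $u$ with probability $1/(4k)$. Hence starts in $H$ contribute at most $C(\log n)/k^2$.

The total variation distance is therefore at most $C(n^{-1}+k^{-2})\log n$, which proves (a).

*(b)* Let $H$ have $n-1$ vertices, and attach a leaf $x$ to $o$. To obtain the directed graph, replace the arc from $x$ to $o$ by arcs from $x$ to the three neighbors of $o$ in $H$. The walks agree until $x$ is visited. Unless the walk starts at $x$, it has visited $o$ by then. In both graphs, a walk from $o$ or $x$ leaves $\{o,x\}$ at a uniformly chosen one of those three neighbors. So the lists have the same law unless they start at $x$, and the total variation distance is at most $1/n$. $\square$

## H The Proof of Theorem 6

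### H.1 Preliminaries for part (a)

In Sections H.1–H.3, constants may depend on $\gamma$. Let $\rho>0$ be a small constant and $\ell_0$ a large one, to be chosen below.

Shorten each list to $\min\{\ell,\lfloor\rho n\rfloor\}$ words. If this number is below $\ell_0$, then the original $\ell$ is bounded by a constant, and we use FE on the original lists instead. It succeeds because every edge opens a list with probability at least $1/(n\Delta)$ and no other pair does. Otherwise, shortening loses only a constant factor in $m\ell$. So we assume $\ell_0\le\ell\le\rho n$.

Let $\lambda=1-\gamma$, and let $\boldsymbol\nu$ be the stationary distribution, so that $1/(2n)\le\nu_x\le2/n$. The density $\psi_x=P_{x\cdot}/\boldsymbol\nu$ has mean 1 and squared norm at most $4n/\Delta$ in $L^2(\boldsymbol\nu)$. For $t\ge2$ we have $P^t_{xy}=\nu_y\langle\psi_x,\mathbf P^{t-2}\psi_y\rangle_{\boldsymbol\nu}$. Together with $P_{xy}\le2/\Delta$, this gives

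$$P^t_{xy}\le\frac2n+\frac8\Delta\lambda^{t-2}\quad(t\ge2),\qquad\sum_{t=1}^JP^t_{xy}\le\frac{10}{\gamma\Delta}+\frac{2J}n.\tag{8}$$

Let $\sigma$ be the first time at which the walk has visited more than $\ell$ states. Cut time into blocks of length $b=\lceil100/\gamma\rceil\ell$, and take $\rho$ small enough that $b\le n$ and $\rho\le\gamma/4$.

By (8), whatever the past, the expected number of ordered pairs of times in a block at which the walk is in the same state is at most $25b/\gamma$. With probability at least $1/2$ there are at most $50b/\gamma$ such pairs. By Cauchy–Schwarz, the block then contains at least $\gamma b/50>\ell$ states. Let $I$ be the index of the first block that contains more than $\ell$ states. Then, from any start,

$$\sigma\le bI,\qquad\mathbb P(I>j)\le2^{-j}.\tag{9}$$

Let $V_t=\{X_0,\dots,X_t\}$, and let $\phi\ge0$ be an increasing function of sets. The uniform distribution is at most $2\boldsymbol\nu$. Both $V_t$ and the event $t<\sigma$ are unchanged by reversing the path $X_0,\dots,X_t$. Therefore

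$$\mathbb E\big[\phi(V_{\tau_x});\,x\text{ is listed}\big]\le2\sum_t\mathbb E_{\boldsymbol\nu}\big[\phi(V_t);\,X_t=x,\ t<\sigma\big]\le\frac4n\,\mathbb E_x\big[\sigma\,\phi(V_{\sigma-1})\big].\tag{10}$$

Call a word *early* if it is among the first $\lfloor\ell/2\rfloor$ words. The expected number of visits to $x$ in the first $\lfloor\ell/2\rfloor$ times is at least $\lfloor\ell/2\rfloor/(4n)$. Given that there is a visit, it is at most $12/\gamma$ by (8). Combining this with (9) and (10) for $\phi=1$, we get

$$\mathbb P(x\text{ is early})\ge c_1\ell/n,\qquad\mathbb P(x\text{ is listed})\le C_1\ell/n,\tag{11}$$

where $c_1$ and $C_1$ do not depend on $\rho$ or $\ell_0$.

### H.2 Large degree

We show that counting adjacent words works once $\Delta$ exceeds a constant. If $\{x,y\}$ is an edge, then whichever endpoint is visited first is followed at once by the other with probability at least $1/\Delta$. By (11), the two are adjacent in a list with probability at least $c_1\ell/(n\Delta)$.

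Suppose that $\{x,y\}$ is not an edge. Condition on the path up to $\tau_x$, with $x$ listed and $y\notin A=V_{\tau_x}$. Put $a=P(x,A)=\sum_{z\in A}P_{xz}$. The next word is $y$ with probability at most

$$\sum_{t\ge1}\mathbb P_x(X_1,\dots,X_t\in A,\ X_{t+1}=y).\tag{12}$$

Let $J=\lceil\gamma^{-1}\log(n/\Delta)\rceil\le n/(\gamma\Delta)$. By (8), the terms with $t\le J$ sum to at most $12a/(\gamma\Delta)$.

The restriction of $\mathbf P$ to $A$ has norm at most $\lambda+\nu(A)\le1-\gamma/2$ in $L^2(\boldsymbol\nu)$. Also $\|\psi_x\mathbf 1_A\|^2\le4an/\Delta$ and $\|\mathbf 1_A\|^2\le2\rho$. So the terms with $t>J$ sum to at most

$$\frac2\Delta\sqrt{\frac{8a\rho n}{\Delta}}\ \sum_{t>J}\Big(1-\frac\gamma2\Big)^{t-1}\le\frac{4\sqrt{8a\rho}}{\gamma\Delta}\le\frac{6(a+\rho)}{\gamma\Delta}.$$

Thus (12) is at most $18(a+\rho)/(\gamma\Delta)$.

It remains to average $a$. Let $W_j$ be the sum of $P_{xX_t}$ over the times $t$ in block $j$. By (8), its mean given the earlier blocks is at most $\mu=12/(\gamma\Delta)+2b/n$. Given the first $j$ blocks and $I\ge j$, the mean of $I$ is at most $j+2$. Hence

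$$\mathbb E_x\big[\sigma\,P(x,V_{\sigma-1})\big]\le b\,\mathbb E_x\Big[I\sum_{j\le I}W_j\Big]\le b\mu\sum_{j\ge1}2^{1-j}(j+2)=8b\mu.$$

Now apply (10) with $\phi(A)=P(x,A)+\rho$, and add the same bound with $x$ and $y$ exchanged. The two words are adjacent with probability at most

$$C\Big(\frac1\Delta+\rho\Big)\frac{\ell}{n\Delta},$$

where $C$ does not depend on $\rho$. This is at most $c_1\ell/(4n\Delta)$ when $\Delta\ge\Delta_0(\gamma)$ and $\rho$ is small enough.

Declare a pair to be an edge if it is adjacent in at least $c_1m\ell/(2n\Delta)$ lists. Chernoff's inequality and a union bound prove (a) for $\Delta\ge\Delta_0$.

### H.3 Small degree

Now let $\Delta<\Delta_0$. Choose an integer $r\ge2$ with $8C_1\lambda^{r-2}/\gamma\le c_1/4$, and put $\theta=(2\Delta_0)^{-3r}$. Let $\xi\le\min\{\theta/4,\ c_1/(8C_1)\}$ be a positive constant, which is fixed in Step 3.

Given $\xi$, choose in turn integers $t_0\ge2$ and $j_0$, a number $\beta\in[1/2,1)$, an integer $\ell_0>\max\{2t_0,\Delta_0^{2r}\}$, and $\rho$, so that each of

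$$\sum_{t>t_0}8\lambda^{t-2},\qquad2^{-j_0},\qquad1-\beta^{t_0},\qquad\frac{2j_0b}{n},\qquad\frac{2}{n(1-\beta)}$$

is at most $\xi/10$. This is possible because $b/n\le\lceil100/\gamma\rceil\rho$ and $n\ge\ell_0/\rho$.

Let $\mathbf N=(\mathbf I-\beta\mathbf P)^{-1}$ and $f(x,y)=\mathbb E_x\beta^{\tau_y}=N_{xy}/N_{yy}$. By (8), $N_{yy}\le12/\gamma$. Writing $h=\mathbb P_x(\tau_y\le t_0)$, we also get

$$h-\xi/10\le f(x,y)\le h+2\xi/10.\tag{13}$$

**Step 1**: estimate $f(x,y)$ when $x$ often precedes $y$.

Condition on the path up to $\tau_x$, with $x$ listed and $y$ unvisited. By (8) and (9), $y$ is listed with probability at most

$$\mathbb P_x(\tau_y<\sigma)\le2^{-j_0}+\mathbb P_x(\tau_y\le j_0b)\le h+3\xi/10.\tag{14}$$

If $x$ is early, then $y$ is listed with probability at least $h$, because $t_0\le\ell/2$. Let $E_{xy}$ be the event that $x$ is early and $y$ does not precede it. By (13) and (14),

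$$\big|\mathbb P(y\text{ is listed}\mid E_{xy})-f(x,y)\big|\le\xi/2.$$

By (11), at least one of $E_{xy}$ and $E_{yx}$ has probability at least $c_1\ell/(2n)$. Both do if $x$ and $y$ are at graph distance at least $r$. Indeed, in that case $f(x,y)\le8\lambda^{r-2}/\gamma+\xi/10$ by (8). So (11), (13) and (14) give

$$\mathbb P(E_{yx})\ge\frac\ell n\Big(c_1-C_1\big(f(x,y)+\xi\big)\Big)\ge\frac{c_1\ell}{2n},$$

and the same holds with $x$ and $y$ exchanged.

Call $(x,y)$ *available* if $E_{xy}$ occurs in at least $c_1m\ell/(4n)$ lists. In that case let $\widehat f(x,y)$ be the fraction of those lists that contain $y$. By the Chernoff and Hoeffding inequalities, with probability at least $1-\delta$, every pair with $\mathbb P(E_{xy})\ge c_1\ell/(2n)$ is available and $|\widehat f-f|\le\xi$ on all available pairs. Assume this, and set $\widehat f(y,y)=1$.

**Step 2**: estimate the remaining values.

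If $(x,y)$ is unavailable, then $(y,x)$ is available and the two states are at distance less than $r$. Reversibility gives $d_xN_{xy}=d_yN_{yx}$. Multiplying these identities around a triangle gives, for every $w$,

$$f(x,y)=f(y,x)\,\frac{f(x,w)\,f(w,y)}{f(w,x)\,f(y,w)}.\tag{15}$$

Since $n>\Delta_0^{2r}$, some $w$ is at distance exactly $2r$ from $x$. Its distance from $y$ is between $r$ and $3r$. So the four pairs in the fraction are available. Following a shortest path shows that $f\ge\theta$ on each of them.

The algorithm can therefore find some $w\notin\{x,y\}$ whose four pairs are available and have $\widehat f\ge\theta/2$. It defines $\widehat f(x,y)$ by substituting the estimates into (15). The four true values are at least $\theta/4$, and (15) is Lipschitz on that range. Hence $|\widehat f-f|\le\xi'=C\xi$ on all pairs, where $C$ depends only on $\theta$.

**Step 3**: recover the rows.

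For each $u$, find a probability vector $\mathbf p$ on $S\setminus\{u\}$ with

$$\Big|\beta\sum_xp_x\widehat f(x,y)-\widehat f(u,y)\Big|\le2\xi'\quad\text{for all }y\ne u.$$

The true row is feasible, because $f(u,y)=\beta\sum_xP_{ux}f(x,y)$ for $y\ne u$. Define the row vectors $\mathbf z=\mathbf p-\mathbf P_{u\cdot}$ and $\mathbf e=\mathbf z\mathbf N$. For $y\ne u$ we have $|\sum_xz_xf(x,y)|\le8\xi'$, so $|e_y|\le96\xi'/\gamma$.

Now $\mathbf z=\mathbf e(\mathbf I-\beta\mathbf P)$, and the column sums of $\mathbf P$ are at most 2. Since $z_u=0$ and $P_{uu}=0$, we get $|e_u|\le192\xi'/\gamma$. It follows that $\|\mathbf z\|_\infty\le576\xi'/\gamma$. Choose $\xi$ so that this is less than $1/(2\Delta_0)$. Then the entries of $\mathbf p$ above $1/(2\Delta)$ are exactly the neighbors of $u$, which completes part (a).

### H.4 The proof of part (b)

Let $H$ be the given $d$-regular expander. Replace each vertex by two adjacent twins, and each edge by all four edges between the corresponding twins. Call this graph $G_0$. For each vertex $j$ of $H$, let $G_j$ be $G_0$ without the edge between the twins of $j$. All degrees are $2d$ or $2d+1$.

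We first check the expansion of $G_j$. On functions that change sign when twins are exchanged, the eigenvalues of $\mathbf P$ are $0$ and $-1/(2d+1)$. On functions that agree on twins, $\mathbf P$ acts as the walk on $H$ with edge weights 2 and loops of weight 0 or 1. The loops leave the degree-weighted quadratic form of $\mathbf I-\mathbf P$ unchanged, do not decrease that of $\mathbf I+\mathbf P$, and multiply the degrees by at most $3/2$. By the variational characterization of eigenvalues, $G_j$ is a $(\Delta,2\gamma/3)$-expander.

Let $Q_j$ be the law of a truncated list from $G_j$. Apply Lemma 4 with $\theta=1$ and outside weight $2d$. A list meets at most $\ell$ pairs of twins, so

$$\frac2n\sum_j\mathrm{KL}(Q_j\|Q_0)\le\frac{2\ell}{nd}.$$

Fano's inequality gives $m\ell\ge\frac18nd\log(n/2)$. $\square$
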